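\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\veps}{\varepsilon}
\newcommand{\kc}{\kappa_{\mathrm{c}}}
\newcommand{\nM}[1]{\lVert #1\rVert_M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Sample Threshold for Stabilizing a Linear System\\
by Rank-and-Select Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

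\begin{document}
\maketitle

\begin{abstract}
Consider an unstable, stabilizable linear system with positive definite
quadratic stage costs, and a controller that at every step draws $N$
random input sequences of length $H$ and ranks them by simulated cost.
This paper determines how fast $N$ must grow for the closed loop to be
practically mean-square stable in the limit $H\to\infty$.  The critical
value of $H^{-1}\log N$ is the spread of the unstable spectrum,
$\kc=\sum_{|\lambda_i|\ge1}\log(|\lambda_i|/\lambda_*)$, where
$\lambda_*$ is the smallest modulus in the sum.  Above $\kc$, plain
Gaussian random shooting stabilizes.  Below $\kc$, no controller that
learns the state only from the leading ranks does, whatever its warm
start or adaptation, provided that it uses subexponentially many rounds
and ranks and that each candidate carries a Gaussian perturbation that is
not exponentially small.  If no eigenvalue lies on the unit circle and
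the unstable ones are semisimple, random shooting stabilizes if and only
if $Ne^{-\kc H}\to\infty$.  Its limiting feedback is identified for all
but finitely many growth rates of $N$.  As the pool grows, the unstable
poles are reflected into the unit disc in decreasing order of modulus,
and the cost matrices play no role until $H^{-1}\log N$ exceeds the
topological entropy of the system.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a receding-horizon controller that replaces optimization by
sampling.  At each step it generates $N$ candidate input sequences,
simulates each of them for $H$ steps from the current state, and acts on
the cheapest ones.  Random shooting, the cross-entropy method (CEM)
\cite{deBoer05}, and model predictive path integral control (MPPI)
\cite{Williams18} all have this form.  Their users need to know how many
candidates are enough, and which feedback a given number of candidates
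actually implements.

Dai and Zhang \cite{DaiZhang26} studied these questions in an
abstraction with finitely many states, a fixed action dimension $d$, and
an exact $Q$-function.  Under a geometric regularity condition they
found the first-order value gap, which is of order $N^{-2/d}$ at a
nondegenerate optimum, and they described the selection among tied
actions by a marked Poisson process.  The present paper takes up both
questions for the predictive controllers that motivate that abstraction,
on linear systems with quadratic costs.  A candidate is now an entire
plan, so its dimension grows with $H$.  For an unstable system, the
curvatures of the cost in different directions also separate
exponentially in $H$.  Directions of small curvature then behave as exact
ties, and these ties are settled by the sampling distribution.  What is
at stake is the stability of the loop, and the critical pool size turns
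out to be
\begin{equation}
e^{\kc H}\;=\;\prod_{|\lambda_i|\ge1}
\Bigl(\frac{|\lambda_i|}{\lambda_*}\Bigr)^{H},
\qquad
\lambda_*=\min\{|\lambda_i|:\ |\lambda_i|\ge1\},
\label{eq:headline}
\end{equation}
where the $\lambda_i$ are the open-loop eigenvalues.

Earlier analyses of sampling-based predictive control fall into three
groups.  The first lets $N\to\infty$ at a fixed horizon.  It contains the
contraction formula for MPPI on quadratic costs \cite{Yi24} and studies
of how the resulting closed loop depends on the exploration level
\cite{Ito26} and the warm start \cite{HiddenPath}.  The second gives
\emph{sufficient} sample sizes, for the accuracy of the optimizer
\cite{Yoon22,Fiedler26} or for closed-loop guarantees
\cite{YoonKim26,Lei26}.  For unstable systems the variance bound of
\cite{Yoon22} grows doubly exponentially in $H$.  The third is closest to
this paper.  Pan et al.\ \cite{Pan26} show, for fully actuated unstable
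linear systems, that exponentially many open-loop samples are needed to
draw one rollout of low cost; see also \cite{Splitting26}.

Drawing a cheap rollout and stabilizing the loop are different tasks,
because only the first input of a plan is applied.  The first task takes
at least $e^{hH-o(H)}$ Gaussian samples, where
$h=\sum_i\log^+|\lambda_i|$ is the topological entropy familiar from
data-rate theorems \cite{NairEvans04}.  The second takes the number
\eqref{eq:headline}.  For a system with one unstable eigenvalue and all
others stable, this number does not grow with $H$ at all.  It increases
when the least unstable mode is made \emph{less} unstable.  To our
knowledge, no matching necessary and sufficient sample sizes for
closed-loop stability were previously known in this setting.

Several ingredients are classical.  The exponentially large eigenvalues
of the Hessian of an unstable linear-quadratic problem are known in
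predictive control \cite{Goodwin05}.  Their analogue, together with
reverse water-filling, appears in the rate-distortion theory of unstable
autoregressions \cite{Gray70,Hashimoto80}.  In the regime $N\gg e^{hH}$,
the best candidate looks like a Gibbs sample, as the random energy model
\cite{Derrida81} suggests.  The proof here goes through shifted Gaussian
balls, a subject treated in \cite{Kuelbs94}.  The lower bound uses an
isolation estimate in the spirit of the winner gap of Beier and
V\"ocking \cite{Beier06}.  The description of the critical layer follows
the marked Poisson method of \cite{DaiZhang26}.

\paragraph{Contributions.}
The following results are proved for unstable, stabilizable linear
systems with positive definite quadratic stage costs.  Stabilization is
meant in the long-horizon sense of Definition~\ref{def:stab}.
\begin{enumerate}
\item[(i)] \emph{The stabilization threshold.}
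The exponent $\kc$ is necessary for the whole class of rank-and-select
controllers of Definition~\ref{def:class}, when the numbers of rounds and
ranks and the amplitude-to-noise ratio are subexponential.  It is
sufficient for the simplest member of the class, random shooting.  If
there is no eigenvalue on the unit circle and the unstable eigenvalues
are semisimple, random shooting stabilizes exactly when
$Ne^{-\kc H}\to\infty$ (Theorem~\ref{thm:main}).  A counterpart for fixed
$H$ and infinite time holds when the sampling noise is scaled with the
norm of the state (Theorem~\ref{thm:fixed}).
\item[(ii)] \emph{The selected feedback.}
For all but finitely many values of $\kappa=\lim H^{-1}\log N$, random
shooting converges to an explicit linear Gaussian policy
(Theorem~\ref{thm:phase}).  For $\kappa<h$ its gain is a step function of
$\kappa$ and does not depend on the costs.  For $\kappa>h$ it is an
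optimal gain for an inflated input penalty.  Under the spectral condition
in (i) and for $\kc>0$, the subsequential limits at $N\asymp e^{\kc H}$
are Poisson selectors (Theorem~\ref{thm:poisson}).
\item[(iii)] \emph{Modes that rankings do not detect.}
For $\kappa<h$, two initial states that differ only in sufficiently slow
modes generate the same reports and the same inputs with probability
exponentially close to one, until time or state becomes exponentially
large (Theorem~\ref{thm:blind}).  This holds for every controller in the
class, even one that knows the model.
\end{enumerate}

\paragraph{Organization and notation.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:geometry}
describes the near-optimal plans.  Section~\ref{sec:selection} finds the
limiting policy, Section~\ref{sec:blind} proves the coupling behind the
lower bound, and Section~\ref{sec:layer} treats the critical layer.  The
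main theorem is assembled in Section~\ref{sec:main}.  Examples and a
conclusion follow.

The Euclidean norm is $|\cdot|$, and a matrix is \emph{Schur} if its
spectral radius is less than one.  The constants $C$ and $c_0$ are
positive, do not depend on $H$ or $N$, and may change from line to line.
The relation $a_H\asymp b_H$ means that $a_H/b_H$ stays in a compact
subset of $(0,\infty)$.  Limits are taken as $H\to\infty$ unless stated
otherwise, and all limit statements also apply along subsequences.

\section{Random-Candidate Predictive Control}
\label{sec:model}

\subsection{The Linear-Quadratic Problem}

The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\label{eq:plant}
\end{equation}
where the $w_t$ are i.i.d., centered, with finite fourth moment, and
possibly zero.  A \emph{plan} is a vector
$U=(u_0,\dots,u_{H-1})\in\R^d$, $d=mH$, and $\Gamma U=u_0$ is its first
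input.  Its cost from the state $x$ is
\[
J_H(x,U)=\sum_{k=0}^{H-1}\bigl(y_k^\top Qy_k+u_k^\top Ru_k\bigr)
+y_H^\top Q_fy_H,\qquad y_0=x,\quad y_{k+1}=Ay_k+Bu_k .
\]
Throughout, $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$,
$Q_f\succeq0$, and $A$ has $r\ge1$ eigenvalues of modulus greater than
one, counted with multiplicity.

Write $J_H(0,U)=U^\top MU=\nM{U}^2$, and let $c(x)$ be the optimal plan,
which is linear in $x$.  Both $M$ and $c$ depend on $H$.  Ranking by cost
is the same as ranking by the \emph{deficiency}
\[
\Delta_x(U)=J_H(x,U)-J_H(x,c(x))=\nM{U-c(x)}^2 .
\]
Let $\underline\mu>0$ be the smallest eigenvalue of $R$.  Then
\begin{equation}
M\succeq\underline\mu I,\qquad
\underline\mu\,|c(x)|^2\le J_H(x,c(x))\le C|x|^2,\qquad
\nM{c(x)}^2\le J_H(x,0).
\label{eq:basic}
\end{equation}
The upper bound in the middle comes from using a fixed stabilizing
feedback, and the last bound from $\nM{c(x)}^2=\Delta_x(0)$.

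Order the eigenvalues of $A$ so that
$|\lambda_1|\ge\dots\ge|\lambda_n|$.  Put $\rho_i=|\lambda_i|$ for
$i\le r$ and $\rho_{r+1}=1$, and define
\begin{equation}
\kappa_j=\sum_{i\le j}\log\frac{\rho_i}{\rho_j}\quad(1\le j\le r+1),
\qquad h=\kappa_{r+1},\qquad
\kc=\sum_{i\le r}\log\frac{\rho_i}{\lambda_*},
\label{eq:kappas}
\end{equation}
with $\lambda_*$ as in \eqref{eq:headline}.  Thus
$0=\kappa_1\le\dots\le\kappa_r<h$.  Call $A$ \emph{hyperbolic} if it has
no eigenvalue of modulus one.  Then $\kc=\kappa_r$ if $A$ is hyperbolic,
and $\kc=h$ otherwise.  The following condition is used only where it is
cited.

\begin{assumption}[Regular unstable spectrum]
\label{ass:reg}
The matrix $A$ is hyperbolic, and $\lambda_1,\dots,\lambda_r$ are
semisimple.
\end{assumption}

\subsection{The Rank-and-Select Interface}

\emph{Random shooting} with pool size $N$ and noise level $\sigma>0$
draws, at every step, independent plans
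$U^1,\dots,U^N\sim\mathcal N(0,\sigma^2I_d)$.  It applies the first input
of the plan that minimizes $J_H(x_t,\cdot)$.  The lower bound covers a
much larger class.

\begin{definition}[Rank-and-select controller]
\label{def:class}
Let $N$ and $L$ be positive integers.  A controller of \emph{size}
$(N,L)$ performs at most $L$ rounds at each step $t$.  A round consists
of the following.
\begin{enumerate}
\item[(a)] The controller chooses a noise level $\sigma\ge1/L$, base
plans $\bar U^1,\dots,\bar U^N$ with $|\bar U^i|\le L\sigma$, and a
temperature $\vartheta\in(0,L]$.
\item[(b)] The candidates $U^i=\bar U^i+\sigma\xi^i$ are formed with
fresh independent standard Gaussian vectors $\xi^i$.
\item[(c)] An evaluator, which knows $x_t$, reports the indices of the
$\min\{L,N\}$ cheapest candidates in order.  It also reports the $N$
normalized weights proportional to $\exp\{-J_H(x_t,U^i)/\vartheta\}$,
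each rounded to the nearest multiple of $2^{-L}$.
\end{enumerate}
The choices in (a) and the input $u_t$ are arbitrary measurable functions
of the model, of private randomness, and of all candidates and reports
seen so far.  The controller has no other access to the state.
\end{definition}

The relevant regime is $\log L=o(H)$.  Random shooting belongs to the
class with a constant $L$.  The definition allows warm starts, momentum,
learned or non-Gaussian base plans, and covariance adaptation above a
variance floor.  Indeed, a Gaussian vector with covariance at least
$\sigma^2I$ is a random base plan plus $\sigma\xi$.  It therefore models
CEM with at most $L$ elites and MPPI with finite-precision weights.
Unbounded base plans are dealt with in Remark~\ref{rem:scope}.

\begin{definition}[Stabilization]
\label{def:stab}
A sequence of controllers indexed by $H$ is \emph{stabilizing} if there
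are $C<\infty$ and $q\in(0,1)$ such that
\begin{equation}
\limsup_{H\to\infty}\ \E_x|x_t|^2\le C\bigl(q^t|x|^2+1\bigr)
\qquad\text{for all }x\in\R^n\text{ and }t\ge0 .
\label{eq:stab}
\end{equation}
\end{definition}

The limit in $H$ is taken first for a reason.  With $N$ and $\sigma$
fixed, the input of random shooting has a second moment that is bounded
uniformly in the state, so it cannot stabilize an unstable system
globally.  Statements at a fixed horizon are given in
Theorems~\ref{thm:blind} and~\ref{thm:fixed}.  Since $J_H$ is homogeneous
of degree two, random shooting is analyzed with $\sigma=1$; the general
case follows by dividing states, inputs and disturbances by $\sigma$.

\section{Geometry of Near-Optimal Plans}
\label{sec:geometry}

\subsection{The Stiff Directions}

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$, with orthonormal
eigenvectors $\mathbf e_i$.  Let $\Pi_j$ be the orthogonal projection
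onto the span of $\mathbf e_1,\dots,\mathbf e_j$.

Call $j\in\{1,\dots,r\}$ a \emph{gap index} if $\rho_j>\rho_{j+1}$, or
equivalently $\kappa_j<\kappa_{j+1}$.  In particular $r$ is a gap index.
For a gap index $j$, choose a surjection $T_j:\R^n\to\R^j$ whose kernel
is the invariant subspace of $A$ belonging to
$\lambda_{j+1},\dots,\lambda_n$.  Define $A_j$ and $B_j$ by
$A_jT_j=T_jA$ and $B_j=T_jB$.  The pair $(A_j,B_j)$ is stabilizable and
has only unstable eigenvalues, so it is controllable.  Set
\begin{equation}
W_j=\sum_{k\ge1}A_j^{-k}B_jB_j^\top(A_j^{-k})^\top\succ0,\quad
K_j=B_j^\top A_j^{-\top}W_j^{-1}T_j,\quad
\Sigma_j=(I+B_j^\top W_j^{-1}B_j)^{-1}.
\label{eq:Kj}
\end{equation}
This is the classical minimum-energy feedback for the $j$ fastest modes.
The identity $A_jW_jA_j^\top=W_j+B_jB_j^\top$ gives
$T_j(A-BK_j)=W_jA_j^{-\top}W_j^{-1}T_j$, and $A-BK_j$ agrees with $A$ on
$\ker T_j$.  Hence
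\begin{equation}
A-BK_j\ \text{ has the eigenvalues }\
\lambda_1^{-1},\dots,\lambda_j^{-1},\lambda_{j+1},\dots,\lambda_n .
\label{eq:poles}
\end{equation}

\begin{lemma}[Stiff directions]
\label{lem:spec}
\leavevmode
\begin{enumerate}
\item[(a)] For $i\le r$, $\mu_i^{1/(2H)}\to\rho_i$.  The eigenvalue
$\mu_{r+1}$ grows at most polynomially in $H$, and it is bounded if $A$
is hyperbolic.  Under Assumption~\ref{ass:reg},
$\mu_i\asymp\rho_i^{2H}$ for $i\le r$.
\item[(b)] For every gap index $j$, uniformly for bounded $x$,
\[
\Gamma\Pi_jc(x)\to-K_jx,\qquad
|\Pi_jc(x)|^2\to x^\top T_j^\top W_j^{-1}T_jx,\qquad
\Gamma(I-\Pi_j)\Gamma^\top\to\Sigma_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: two estimates.}
Let $j$ be a gap index, and put $\calL U=\sum_{k<H}A_j^{-k-1}B_ju_k$.
Then $\calL\calL^\top\to W_j$, and the rollout satisfies
\begin{equation}
T_jy_k=A_j^k(T_jx+\calL U)-\sum_{l=k}^{H-1}A_j^{k-l-1}B_ju_l .
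\label{eq:dichotomy}
\end{equation}
Take $k=H$ and use
$|y_H|^2\le C(|y_{H-1}|^2+|u_{H-1}|^2)\le CJ_H(x,U)$.  This gives
\begin{equation}
|T_jx+\calL U|^2\le C\|A_j^{-H}\|^2J_H(x,U).
\label{eq:lower}
\end{equation}
Now let $x=0$ and $\calL U=0$.  By \eqref{eq:dichotomy}, $(T_jy_k)_k$ is
the convolution of the inputs with a summable kernel.  The component of
$y_k$ in $\ker T_j$ is their convolution with a kernel bounded by
$C\|A^k|_{\ker T_j}\|$.  Young's inequality yields
\begin{equation}
\nM{U}^2\le C\gamma_j^2|U|^2\quad(U\in\ker\calL),\qquad
\gamma_j=1+\sum_{k<H}\bigl\|A^k|_{\ker T_j}\bigr\| .
\label{eq:upper}
\end{equation}
This also holds for $j=0$, with $\calL=0$ and $\ker T_0=\R^n$.

\emph{Step 2: eigenvalues.}
Apply the Courant--Fischer theorem to \eqref{eq:lower} on the range of
$\calL^\top$ and to \eqref{eq:upper}.  For large $H$,
\[
\mu_j\ge c_0\|A_j^{-H}\|^{-2},\qquad \mu_{j+1}\le C\gamma_j^2 .
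\]
The claims about $\mu_{r+1}$ follow with $j=r$.  Given $i\le r$, let $j$
be the smallest gap index with $j\ge i$, and let $j'$ be the largest gap
index below $i$, or $0$ if there is none.  Then
$\rho_j=\rho_i=\rho_{j'+1}$ and $\mu_j\le\mu_i\le\mu_{j'+1}$.  Both
$\|A_j^{-H}\|^{-1}$ and $\gamma_{j'}$ equal $\rho_i^H$ up to polynomial
factors, and up to constant factors under Assumption~\ref{ass:reg}.  This
proves (a).

\emph{Step 3: eigenspaces.}
By \eqref{eq:lower} and the gap,
$\|\calL(I-\Pi_j)\|^2\le C\|A_j^{-H}\|^2\mu_{j+1}\to0$.  So the orthogonal
projection $\Pi'=\calL^\top(\calL\calL^\top)^{-1}\calL$ satisfies
$\|\Pi'(I-\Pi_j)\|\to0$.  Both projections have rank $j$, and therefore
$\|\Pi'-\Pi_j\|\to0$.  By \eqref{eq:basic} and \eqref{eq:lower},
$\calL c(x)\to-T_jx$, whence
$\Pi_jc(x)+\calL^\top W_j^{-1}T_jx\to0$.  Since
$\Gamma\calL^\top=B_j^\top A_j^{-\top}$, the first two limits in (b)
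follow.  Finally,
$\Gamma\Pi'\Gamma^\top\to B_j^\top(W_j+B_jB_j^\top)^{-1}B_j=I-\Sigma_j$.
\end{proof}

\subsection{The Remaining Directions}

For $b\in(0,\infty]$, let $P_b$ be the stabilizing solution of the
algebraic Riccati equation with weights $Q$ and $R+b^{-1}I$.  Put
\begin{equation}
S_b=R+b^{-1}I+B^\top P_bB,\qquad
K(b)=S_b^{-1}B^\top P_bA,\qquad \Sigma(b)=b^{-1}S_b^{-1}.
\label{eq:Kb}
\end{equation}
Three classical facts are used (see \cite{AndersonMoore79}, in dual
form).  The matrix $A-BK(b)$ is Schur.  The Riccati recursion converges
to $P_b$ from every positive semidefinite initial matrix.  With
$\mathcal G(z)=(zI-A)^{-1}B$ and $\Omega=R+\mathcal G^*Q\mathcal G$, the
return difference identity
\begin{equation}
b^{-1}I+\Omega(z)=(I+K(b)\mathcal G(z))^*S_b(I+K(b)\mathcal G(z))
\label{eq:return}
\end{equation}
holds on the unit circle, away from the eigenvalues of $A$.

Let $\nu$ be the average over $|z|=1$ of the counting measure of the $m$
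eigenvalues of $\Omega(z)$.  It has mass $m$, is carried by
$[\underline\mu,\infty)$, and has a finite logarithmic moment.  For
$0<b<\infty$ define
\begin{equation}
f(b)=h+\frac12\int\log(1+b\mu)\,\nu(d\mu),\qquad
\calI(b)=f(b)-bf'(b).
\label{eq:f}
\end{equation}
Since $\calI'=-bf''>0$, $\calI(0+)=h$ and $0\le bf'(b)\le m/2$, the
function $\calI$ is an increasing bijection from $(0,\infty)$ onto
$(h,\infty)$.  Let $b_\kappa=\calI^{-1}(\kappa)$, extended by
$b_\kappa=0$ for $\kappa\le h$ and $b_\infty=\infty$.

\begin{lemma}[Riccati limits]
\label{lem:ric}
Let $D(b)=(M+b^{-1}I)^{-1}M$.  For $b\in(0,\infty]$,
\[
\Gamma D(b)c(x)\to-K(b)x,\qquad
\Gamma(I-D(b))\Gamma^\top\to\Sigma(b).
\]
For $b<\infty$, $f_H(b):=(2H)^{-1}\log\det(I+bM)\to f(b)$.  The map
$b\mapsto K(b)$ is Lipschitz in $1/b$ on $(0,\infty]$.  If $A$ is
hyperbolic, then $K(b)\to K_r$ as $b\downarrow0$.
\end{lemma}

\begin{proof}
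The plan $D(b)c(x)$ minimizes $J_H(x,U)+b^{-1}|U|^2$.  Dynamic
programming writes this function as a constant plus
$\sum_k(u_k+K^{(k)}y_k)^\top S^{(k)}(u_k+K^{(k)}y_k)$, where
$(K^{(k)},S^{(k)})\to(K(b),S_b)$ as $H-k\to\infty$.  This gives the first
limit.  For $x=0$, the substitution $u_k\mapsto u_k+K^{(k)}y_k$ is unit
triangular and fixes $u_0$.  Hence
$\Gamma(M+b^{-1}I)^{-1}\Gamma^\top=(S^{(0)})^{-1}$ and
$\det(M+b^{-1}I)=\prod_k\det S^{(k)}$.  This gives the second limit and
$f_H(b)\to\frac12\log\det(bS_b)$.

We have $\det(I+K(b)\mathcal G(z))=\det(zI-A+BK(b))/\det(zI-A)$.  By
Jensen's formula, the logarithm of its modulus has mean $-h$ on the unit
circle.  Averaging the log-determinant of \eqref{eq:return} therefore
shows that $\frac12\log\det(bS_b)=f(b)$.

The last two claims follow by letting $H\to\infty$ in the bounds
\[
\|D(b)-D(b')\|\le|1/b-1/b'|/\underline\mu,\qquad
\|D(b)-\Pi_r\|\le\max\{(b\mu_r)^{-1},\,b\mu_{r+1}\},
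\]
and using \eqref{eq:basic} and Lemma~\ref{lem:spec}.
\end{proof}

\subsection{The Near-Optimal Volume Law}

Let $\xi$ be standard Gaussian in $\R^d$.  For $c\in\R^d$, $s>0$ and
$y\ge0$, put
\[
F_c(s)=\Prob\{\nM{\xi-c}^2\le s\},\qquad
\psi_s(y)=\frac{F_0(s-y)}{F_0(s)},\qquad
p(s)=\prod_{i\le r}\min\Bigl\{1,\sqrt{s/\mu_i}\Bigr\},
\]
with $F_0=0$ on $(-\infty,0]$.  A standard normal variable falls in an
interval of half-length $a$ with probability at most $\min\{1,a\}$.
Therefore
\begin{equation}
F_c(s)\le p(s)\qquad\text{for all }c\text{ and }s .
\label{eq:smallball}
\end{equation}
The set $\{(U,s):\nM{U}^2\le s\}$ is convex, so $F_0$ is log-concave by
Pr\'ekopa's theorem \cite{Prekopa73}.  Hence $\psi_s(y)$ is nondecreasing
in $s$.  It is clearly nonincreasing in $y$.  Define
\begin{equation}
N_j^*=\frac1{p(\mu_j)}=\prod_{i\le j}\sqrt{\frac{\mu_i}{\mu_j}}
\qquad(j\le r).
\label{eq:Nj}
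\end{equation}
By Lemma~\ref{lem:spec}, $H^{-1}\log N_j^*\to\kappa_j$.  Under
Assumption~\ref{ass:reg}, $N_r^*\asymp e^{\kc H}$.

\begin{proposition}[Volume law]
\label{prop:volume}
Let $(s_H)$ be a positive sequence.
\begin{enumerate}
\item[(a)] If $\liminf s_H^{1/H}>1$, then $F_0(s_H)\asymp p(s_H)$, and
$\psi_{s_H}(y_H)\to1$ whenever $y_H=o(s_H)$.
\item[(b)] If $-H^{-1}\log F_0(s_H)\to\kappa\in[0,\infty]$, then
$\psi_{s_H}(y)\to e^{-b_\kappa y/2}$ for every $y>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Work in the eigenbasis of $M$.

(a) Let $G(s)=\Prob\{\sum_{i\le r}\mu_i\xi_i^2\le s\}$.  Requiring each
term to be at most $s/r$ shows that $G\ge c_0p$.  Rescaling the ellipsoid
shows that $G(as)\ge a^{r/2}G(s)$ for $a\in(0,1)$.  The remaining terms
have mean $\omega_H=\sum_{i>r}\mu_i$, which is polynomially bounded.  For
$\delta\in(0,1/2)$ and $y\le\delta s$, Markov's inequality gives
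\[
(1-2\delta)^{r/2}\Bigl(1-\frac{\omega_H}{\delta s}\Bigr)G(s)
\le F_0(s-y)\le F_0(s)\le G(s).
\]
Both claims follow from this and \eqref{eq:smallball}.

(b) Put $Y=\nM{\xi}^2$, so that $\E e^{-bY/2}=e^{-Hf_H(b)}$.  Put
$g(b)=2f'(b)$, which is strictly decreasing.  We first show that
\begin{equation}
H^{-1}\log F_0(Hg(b))\to-\calI(b),\qquad 0<b<\infty .
\label{eq:ldp}
\end{equation}
The upper bound is Chernoff's inequality.  For the lower bound, take
$b'>b$ and tilt the law of $Y$ by $e^{-b'Y/2}$.  The tilted mean is
$2Hf_H'(b')=Hg(b')+o(H)$, because the concave functions $f_H$ converge to
the differentiable function $f$.  The tilted variance is at most
$2d/b'^2$.  So $Y/H\to g(b')<g(b)$ in probability under the tilted law.
Undoing the tilt gives $F_0(Hg(b))\ge e^{-H\calI(b')-o(H)}$.  Letting
$b'\downarrow b$ proves \eqref{eq:ldp}.

Thus the concave functions $a\mapsto H^{-1}\log F_0(Ha)$ converge on the
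open interval $g((0,\infty))$.  The derivative of the limit at $g(b)$ is
$-\calI'(b)/g'(b)=b/2$.  By concavity the derivatives converge locally
uniformly, and so $\psi_{Hg(b)}(y)\to e^{-by/2}$.

If $b>b_\kappa$, then $\calI(b)>\kappa$, so $s_H>Hg(b)$ for large $H$ and
$\liminf\psi_{s_H}(y)\ge e^{-by/2}$.  If $0<b<b_\kappa$, then in the same
way $\limsup\psi_{s_H}(y)\le e^{-by/2}$.  Let $b\to b_\kappa$.
\end{proof}

\subsection{Interpretation}

For $0\le\kappa<h$, let $\theta_\kappa\in(1,\rho_1]$ be the solution of
\begin{equation}
\sum_{i\le r}\log^+(\rho_i/\theta_\kappa)=\kappa .
\label{eq:theta}
\end{equation}
By Proposition~\ref{prop:volume}(a), the deficiency of the best of
$e^{\kappa H}$ plans has exponential order $\theta_\kappa^{2H}$.  Suppose
that $\rho_{j+1}<\theta_\kappa<\rho_j$.  On the scale of the sampling
distribution, the sublevel set at this height is a thin tube around an
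affine subspace of codimension $j$.  In the language of
\cite{DaiZhang26}, the pool sees an optimal stratum with exponent $j/2$,
all of whose points are tied.  Plans that stabilize the slower modes and
plans that do not both lie on this stratum.

\section{The Limiting Selection Law}
\label{sec:selection}

\subsection{A Shift Formula}

Put $\Psi_s(c)=F_c(s)/F_0(s)$.  Translating the Gaussian density gives
\begin{equation}
\E\bigl[e^{\langle a,\xi\rangle}\bigm|\nM{\xi-c}^2\le s\bigr]
=e^{|a|^2/2}\,\frac{\Psi_s(c-a)}{\Psi_s(c)},\qquad a\in\R^d .
\label{eq:mgf}
\end{equation}

\begin{lemma}[Shifted sublevel sets]
\label{lem:shift}
For all $s$ and $c$, $e^{-|c|^2/2}\le\Psi_s(c)\le1$.  Moreover,
$\Psi_{s_H}(c)-e^{-c^\top Dc/2}\to0$, uniformly for bounded $|c|$, in
each of the following cases:
\begin{enumerate}
\item[(a)] $D=\Pi_j$, where $s_H=o(\mu_j)$ and
$\psi_{s_H}(y\mu_{j+1})\to1$ for every $y>0$;
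\item[(b)] $D=D(b)$, where $b\in(0,\infty]$ and
$\psi_{s_H}(y)\to e^{-by/2}$ for every $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_i=\langle c,\mathbf e_i\rangle$.  A noncentral chi-square variable
is a Poisson mixture of central ones: $(\xi_i-c_i)^2$ has the law of
$\xi_i^2+\chi^2_{2n_i}$, where $n_i$ is Poisson with mean $c_i^2/2$ and
the two summands are independent.  Hence
\[
\Psi_s(c)=\E\,\psi_s(X),\qquad X=\sum_i\mu_i\chi^2_{2n_i},
\]
with independent terms.  Since $\Prob\{X=0\}=e^{-|c|^2/2}$, the first
claim follows.

(a) Write $X=X'+X''$, where $X'$ collects the terms with $i\le j$.  Then
\[
\Prob\{X'=0\}=e^{-|\Pi_jc|^2/2},\qquad
\Prob\{0<X'\le s_H\}\le\Prob\{\mu_j\chi_2^2\le s_H\}\to0 .
\]
On $\{X'>s_H\}$ we have $\psi_{s_H}(X)=0$.  Also
$\E X''\le\mu_{j+1}|c|^2$, so $\psi_{s_H}(X'')\to1$ in probability,
uniformly for bounded $|c|$.  This proves (a).

(b) For finite $b$, the convergence of the monotone functions
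$\psi_{s_H}$ is uniform on $[0,\infty)$, and
\[
\E e^{-bX/2}=\prod_i\exp\Bigl\{-\frac{c_i^2}{2}\,
\frac{b\mu_i}{1+b\mu_i}\Bigr\}=e^{-c^\top D(b)c/2}.
\]
For $b=\infty$ we have $D=I$ and
$0\le\Psi_{s_H}(c)-e^{-|c|^2/2}\le\psi_{s_H}(y)+y/(2\underline\mu)$ for
every $y>0$.
\end{proof}

\subsection{The Phase Diagram}

Let $u_H(x)$ be the input of random shooting at the state $x$, with
$\sigma=1$ and pool size $N=N_H$.  Suppose $N\ge2$, and let
$\Delta_{(2)}$ be the second smallest deficiency in the pool.  Given
$\Delta_{(2)}=s$, the winning plan is a standard Gaussian vector
conditioned on $\{\Delta_x\le s\}$.  By \eqref{eq:mgf} and
Lemma~\ref{lem:shift},
\begin{equation}
\E\bigl[e^{\langle\alpha,u_H(x)\rangle}\bigm|\Delta_{(2)}\bigr]
\le e^{(|\alpha|^2+|c(x)|^2)/2},\qquad\alpha\in\R^m .
\label{eq:subgauss}
\end{equation}
So each coordinate of $u_H(x)$ exceeds $a$ in absolute value with
probability at most $2e^{(|c(x)|^2-a^2)/2}$.  Consequently, for all $H$
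and all $N\ge1$,
\begin{equation}
\E|u_H(x)|^4\le C(1+|x|^4).
\label{eq:fourth}
\end{equation}

\begin{theorem}[The feedback selected by the pool]
\label{thm:phase}
Suppose that $H^{-1}\log N\to\kappa\in[0,\infty]$ and $x_H\to x$.  Then
$u_H(x_H)$ converges in law, with its first two moments, to
$\mathcal N(-Kx,\Sigma)$, where:
\begin{enumerate}
\item[(a)] $(K,\Sigma)=(K_j,\Sigma_j)$ if $j$ is a gap index and
$\kappa_j<\kappa<\kappa_{j+1}$;
\item[(b)] $(K,\Sigma)=(K_r,\Sigma_r)$ if $A$ is hyperbolic,
$N/N_r^*\to\infty$, and $\kappa\le h$;
\item[(c)] $(K,\Sigma)=(K(b_\kappa),\Sigma(b_\kappa))$ if $\kappa>h$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to deterministic levels.}
In each case $N\to\infty$, and $c=c(x_H)$ is bounded.  The variable
$F_c(\Delta_{(2)})$ is the second smallest of $N$ uniform variables.
Since $e^{-|c|^2/2}F_0\le F_c\le F_0$, the variables
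$NF_0(\Delta_{(2)})$ are tight in $(0,\infty)$.  In view of
\eqref{eq:subgauss}, it suffices to identify the limit of \eqref{eq:mgf}
at $a=\Gamma^\top\alpha$ along every deterministic sequence with
\begin{equation}
NF_0(s_H)\asymp1 .
\label{eq:level}
\end{equation}

\emph{Step 2: location of the level.}
Suppose that $N/N_j^*\to\infty$.  This holds in (a), and in (b) with
$j=r$.  For each $\delta>0$, Proposition~\ref{prop:volume}(a) gives
$NF_0(\delta\mu_j)\asymp N/N_j^*\to\infty$.  Hence $s_H=o(\mu_j)$.

In case (a), $\rho_{j+1}<\theta_\kappa<\rho_j$.  For
$\theta\in(\rho_{j+1},\theta_\kappa)$ we have $Np(\theta^{2H})\to0$, so
$s_H\ge\theta^{2H}$ for large $H$.  In particular $\mu_{j+1}=o(s_H)$, and
Proposition~\ref{prop:volume}(a) gives $\psi_{s_H}(y\mu_{j+1})\to1$.  In
case (b), $\mu_{r+1}$ is bounded and $b_\kappa=0$, so the same conclusion
follows from Proposition~\ref{prop:volume}(b).  In both cases
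Lemma~\ref{lem:shift} applies with $D=\Pi_j$.  In case (c) it applies
with $D=D(b_\kappa)$, again by Proposition~\ref{prop:volume}(b).

\emph{Step 3: the limit.}
The right side of \eqref{eq:mgf} is therefore
\[
\exp\Bigl\{\alpha^\top\Gamma Dc
+\tfrac12\alpha^\top\Gamma(I-D)\Gamma^\top\alpha\Bigr\}+o(1).
\]
By Lemmas~\ref{lem:spec}(b) and~\ref{lem:ric}, this tends to
$\exp\{-\alpha^\top Kx+\frac12\alpha^\top\Sigma\alpha\}$.  The moments
converge by \eqref{eq:fourth}.
\end{proof}

\begin{remark}[Convergence of the closed loop]
\label{rem:chain}
Suppose that the law of $u_H(x_H)$ converges to a limit depending only on
$x$ whenever $x_H\to x$.  By induction on $t$, the law of the closed-loop
state $x_t$ then converges to its law under the limiting policy.  By
\eqref{eq:fourth}, $\E_x|x_t|^4$ is bounded in $H$ for fixed $t$, so the
second moments converge as well.
\end{remark}

\begin{remark}[The value gap]
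In cases (a) and (b) the limiting policy does not depend on $Q$, $R$ or
$Q_f$.  For hyperbolic $A$ it is the same on the whole range
$\kc<\kappa\le h$, so an exponential increase of the pool within that
range brings no improvement.  In case (c), with noise level $\sigma$, the
average cost of the limiting policy exceeds the optimum by
\[
\tr\bigl\{S_\infty\bigl[(K-K(\infty))X(K-K(\infty))^\top
+\sigma^2\Sigma\bigr]\bigr\},
\]
where $X$ is the stationary state covariance.  As $b\to\infty$ we have
$K(b)-K(\infty)=O(1/b)$ and
$\calI(b)=\frac12\log\det(bS_\infty)-\frac m2+o(1)$.  As
$\kappa\to\infty$, the excess is thus asymptotic to
$\sigma^2m(\det S_\infty)^{1/m}e^{-1-2\kappa/m}$.  Since
$N^{-2/d}\to e^{-2\kappa/m}$, the rate of \cite{DaiZhang26} reappears at
this end of the phase diagram.
\end{remark}

\section{Modes That Rankings Do Not Detect}
\label{sec:blind}

Theorem~\ref{thm:phase}(a) concerns one algorithm.  This section shows
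that the slow modes have no effect on the reports themselves, so that no
processing of the reports can recover them.

\subsection{Isolation of the Leading Candidates}

\begin{lemma}[Relative gaps]
\label{lem:iso}
Let $\|\cdot\|$ be a norm on $\R^l$.  Let $\phi_i=\|a_i+\xi^i\|$ for
$i\le N$, where $|a_i|\le\varrho$ and the $\xi^i$ are independent
standard Gaussian vectors.  For $1\le k<N$ and $\delta\in(0,1)$, the
order statistics satisfy
\[
\Prob\bigl\{\phi_{(k)}>(1-\delta)\phi_{(k+1)}\bigr\}
\le k\,\delta\,(l+\varrho^2/2).
\]
\end{lemma}

\begin{proof}
By convexity, $|(1-\delta)y-a_i|^2\le|y-a_i|^2+\delta\varrho^2$.  The
substitution $y\mapsto(1-\delta)y$ in the Gaussian integral over
$\{\|y\|\le s\}$ then gives
$\Prob\{\phi_i\le(1-\delta)s\}\ge
(1-\delta)^le^{-\delta\varrho^2/2}\,\Prob\{\phi_i\le s\}$.  Therefore
\[
\Prob\{(1-\delta)s<\phi_i\le s\}
\le\delta(l+\varrho^2/2)\,\Prob\{\phi_i\le s\}.
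\]
Let $s_i$ be the $k$-th smallest of the values other than $\phi_i$; it is
independent of $\phi_i$.  On the event in question, the index $i$ of rank
$k$ satisfies $(1-\delta)s_i<\phi_i\le s_i$.  Apply the last inequality
conditionally on $s_i$ and sum over $i$.  Almost surely exactly $k$
indices satisfy $\phi_i\le s_i$, so $\sum_i\Prob\{\phi_i\le s_i\}=k$.
\end{proof}

The bound does not depend on $N$ or on the norm.  This is what allows it
to be used with exponentially large pools and exponentially
ill-conditioned costs.

\subsection{The Coupling}

\begin{theorem}[Undetected modes]
\label{thm:blind}
Let $0\le\kappa<h$, and let $\calV$ be the invariant subspace of $A$
belonging to the eigenvalues of modulus less than $\theta_\kappa$.  There
are $\veps>0$ and $H_0$ such that the following holds for all $H\ge H_0$
and every controller of size $(N,L)$ with $N\le e^{\kappa H}$ and
$L\le e^{\veps H}$.

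Let $x\in\R^n$ and $v\in\calV$.  Let $(x_t)$ and $(x_t')$ be the runs
from $x$ and $x+v$ that use the same disturbances, Gaussian vectors and
private randomness.  Let $T$ be the first $t$ with
$\max\{t,|x_t|,|A^tv|\}>e^{\veps H}$.  Then, with probability at least
$1-e^{-\veps H}$, the two runs have the same reports and inputs at all
steps $t<T$.  On this event $x_t'-x_t=A^tv$ for all $t\le T$.
\end{theorem}

\begin{proof}
Choose $1<\theta'<\theta''<\theta_\kappa$ with $\theta'$ larger than the
spectral radius of $A|_\calV$.  By \eqref{eq:theta} and
Lemma~\ref{lem:spec}(a), $e^{\kappa H}p(\theta''^{2H})$ decays
exponentially.  Choose $\veps>0$ so small that, for large $H$,
\begin{equation}
e^{\kappa H}p(\theta''^{2H})\le e^{-4\veps H},\qquad
13\,\veps<\log(\theta''/\theta').
\label{eq:eps}
\end{equation}

\emph{Step 1: one round of the first run.}
Consider a round at a step $t<T$, and condition on everything that
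precedes the draw of its Gaussian vectors.  Put
\[
\phi_i=\Delta_{x_t}(U^i)^{1/2}=\sigma\nM{a_i+\xi^i},\qquad
a_i=(\bar U^i-c(x_t))/\sigma .
\]
By \eqref{eq:basic}, $|a_i|\le L+CL|x_t|\le Ce^{2\veps H}$.  By
\eqref{eq:smallball} and \eqref{eq:eps}, every $\phi_i$ exceeds
$\sigma\theta''^H\ge e^{-\veps H}\theta''^H$, except with probability
$e^{-4\veps H}$.  Apply Lemma~\ref{lem:iso} with $\delta=e^{-10\veps H}$
to each $k\le\min\{L,N-1\}$.  The total failure probability is at most
$L^2\delta(d+Ce^{4\veps H})\le Ce^{-4\veps H}$.  So, except with
probability $Ce^{-4\veps H}$,
\begin{equation}
\phi_{(k+1)}-\phi_{(k)}\ge e^{-11\veps H}\theta''^H
\ge e^{2\veps H}\theta'^H,\qquad k\le\min\{L,N-1\}.
\label{eq:gaps}
\end{equation}
At most $2e^{2\veps H}$ rounds take place before $T$.  For large $H$,
\eqref{eq:gaps} therefore holds in all of them with probability at least
$1-e^{-\veps H}$.

\emph{Step 2: the second run.}
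Work on this event and argue by induction over the rounds.  If all
earlier reports agree, then the two runs have the same candidates in the
current round, and $x_t'=x_t+A^tv$.  Let
$\phi_i'=\Delta_{x_t'}(U^i)^{1/2}$.  The triangle inequality and
\eqref{eq:basic} give
\[
|\phi_i'-\phi_i|\le\nM{c(A^tv)}\le J_H(A^tv,0)^{1/2}
\le C\theta'^H|A^tv|\le Ce^{\veps H}\theta'^H .
\]
For large $H$ this is less than a quarter of the last bound in
\eqref{eq:gaps}.  The reported rankings therefore agree.

Moreover, in both runs the square root of the winner's deficiency is
smaller than that of every other candidate by at least
$e^{\veps H}\theta'^H$.  The costs then differ by at least
$L^2\theta'^{2H}$.  Since $\vartheta\le L$, the weights of the losing
candidates sum to at most $N\exp\{-L\theta'^{2H}\}<2^{-L-1}$.  After
rounding, both weight vectors are the indicator of the common winner.
This completes the induction.
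\end{proof}

\begin{remark}
If $\kappa<\kc$ and $\lambda_*>1$, then $\calV$ contains a vector $v$
with $|A^tv|\asymp\lambda_*^t$.  With probability at least
$1-e^{-\veps H}$, one of the two runs then reaches norm
$\frac12e^{\veps H}$ within $O(H)$ steps.  The failure is thus already
present at each fixed large horizon.
\end{remark}

\section{The Critical Layer}
\label{sec:layer}

When $N\asymp e^{\kc H}$, the slowest unstable modes contribute to the
cost at the same order as the residual error in the faster ones.  The
selection is then of the form studied in \cite{DaiZhang26}: it minimizes
a Poisson coordinate plus an offset that depends on a mark.

\begin{theorem}[Poisson selection at the threshold]
\label{thm:poisson}
Suppose that Assumption~\ref{ass:reg} holds, $\kc>0$, and
$N\asymp e^{\kc H}$.  Let $j$ be the largest gap index below $r$, and let
$\gamma$ be the standard Gaussian measure on $\R^{r-j}$.  Every
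subsequence has a further subsequence, together with numbers $a_i>0$ and
matrices $V$ and $Z$, along which
\begin{equation}
u_H(x_H)\ \Rightarrow\ -K_jx+VY_x+\zeta
\qquad\text{whenever }x_H\to x .
\label{eq:layer}
\end{equation}
Here $\zeta\sim\mathcal N(0,\Sigma_r)$ is independent of $Y_x$, and $Y_x$
is the mark of the point that minimizes $z+\beta_x(y)$ in a Poisson
process on $[0,\infty)\times\R^{r-j}$ with intensity $\Lambda_x$, where
\[
\beta_x(y)=\sum_ia_i\bigl(y_i-(Zx)_i\bigr)^2,\quad
\Lambda_x=\iota_x\,d(z^{j/2})\,\gamma(dy),\quad
\iota_x=e^{-x^\top T_j^\top W_j^{-1}T_jx/2}.
\]
Moreover,
\begin{equation}
\E|Y_x|^2\le C\log(2+|x|).
\label{eq:saturation}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the scale.}
Let $v_j$ be the volume of the unit ball in $\R^j$, and define $\tau_H$
by
\[
Nv_j(2\pi)^{-j/2}\tau_H^{j/2}(\mu_1\cdots\mu_j)^{-1/2}=1 .
\]
By Lemma~\ref{lem:spec}(a), $\tau_H\asymp\lambda_*^{2H}$.  Hence
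$\mu_j/\tau_H\to\infty$, while $\mu_{j+i}\asymp\tau_H$ for
$1\le i\le r-j$.  Pass to a subsequence along which, for these $i$,
$\mu_{j+i}/\tau_H\to a_i$, the vectors $\Gamma\mathbf e_{j+i}$ converge to
the columns of a matrix $V$, and the linear forms
$\langle\mathbf e_{j+i},c(\cdot)\rangle$ converge to the rows of a matrix
$Z$.

\emph{Step 2: the point process.}
With $c=c(x_H)$, attach to a candidate $\xi$ the three independent
variables
\[
z=\nM{\Pi_j(\xi-c)}^2/\tau_H,\qquad
y=(\langle\xi,\mathbf e_{j+i}\rangle)_{i\le r-j},\qquad
\zeta=\Gamma(I-\Pi_r)\xi .
\]
The event $\{z\le z_0\}$ places $\Pi_j\xi$ in an ellipsoid around
$\Pi_jc$ whose diameter tends to zero.  By Lemma~\ref{lem:spec}(b),
$N\Prob\{z\le z_0\}\to\iota_xz_0^{j/2}$, and $\zeta$ converges in law to
$\mathcal N(0,\Sigma_r)$.  For each $z_0$, the candidates with $z\le z_0$
thus converge, as a finite point process, to the restriction of the
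stated Poisson process with independent additional marks $\zeta$.

The contribution $\nM{(I-\Pi_r)(\xi-c)}^2/\tau_H$ of the remaining
directions is independent of $z$ and has mean $O(H/\tau_H)$.  For the
candidates with $z\le z_0$, the deficiency divided by $\tau_H$ is
therefore $z+\beta_x(y)+o_{\Prob}(1)$.  For all other candidates it
exceeds $z_0$.  In the limit the minimizer of $z+\beta_x(y)$ is almost
surely unique, and the minimum is below $z_0$ with probability tending to
one as $z_0\to\infty$.  So the variables attached to the winner converge
in law to those of this minimizer.  For the winner,
$\Pi_j(\xi-c)\to0$ in probability, and $\Gamma\Pi_jc\to-K_jx$.  This
proves \eqref{eq:layer}.

\emph{Step 3: saturation.}
By the Mecke formula \cite{LastPenrose17}, used as in
\cite[Section~6.3]{DaiZhang26}, the density of $Y_x$ with respect to
$\gamma$ is
\[
\int_0^\infty\exp\bigl(-\Lambda_x\{(z',y'):z'+\beta_x(y')<z+\beta_x(y)\}
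\bigr)\,\iota_x\,d(z^{j/2}).
\]
Choose $z_1=C(1+|x|^2)$ with $\gamma\{\beta_x\le z_1\}\ge1/2$.  For
$z\ge2z_1$, the mass in the exponent is at least
$\frac12\iota_x(z/2)^{j/2}$.  As $\iota_x\le1$, the density is at most
$(2z_1)^{j/2}+2^{1+j/2}$.  Hence $\E e^{|Y_x|^2/4}\le C(1+|x|)^j$, and
Jensen's inequality gives \eqref{eq:saturation}.
\end{proof}

\section{The Stabilization Threshold}
\label{sec:main}

\subsection{The Main Theorem}

\begin{theorem}[Exact sample threshold]
\label{thm:main}
Let $(A,B)$ be stabilizable with spectral radius of $A$ greater than one,
and let $Q\succ0$, $R\succ0$, $Q_f\succeq0$.  Let stabilization be as in
Definition~\ref{def:stab}, and fix any noise level $\sigma>0$ for random
shooting.
\begin{enumerate}
\item[(a)] If $\liminf H^{-1}\log N_H<\kc$ and $\log L_H=o(H)$, then no
sequence of rank-and-select controllers of sizes $(N_H,L_H)$ is
stabilizing.
\item[(b)] If $\liminf H^{-1}\log N_H>\kc$, then random shooting is
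stabilizing.
\item[(c)] Under Assumption~\ref{ass:reg}, random shooting is stabilizing
if and only if
\[
N_H\prod_{i\le r}\Bigl(\frac{\lambda_*}{|\lambda_i|}\Bigr)^H
\longrightarrow\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: sufficiency in (b) and (c).}
If $A$ is hyperbolic, either hypothesis implies $N/N_r^*\to\infty$; put
$\mathcal K=\{K_r\}\cup\{K(b):0<b\le\infty\}$.  Otherwise $\kc=h$, and we
put $\mathcal K=\{K(b):b_{\kappa'}\le b\le\infty\}$, where
$\kappa'=\liminf H^{-1}\log N>h$.  By Lemma~\ref{lem:ric}, $\mathcal K$
is compact.  By \eqref{eq:poles} and the Riccati theory, $A-BK$ is Schur
for every $K\in\mathcal K$.  These matrices are therefore uniformly
exponentially stable.  So there are $C$ and $q<1$ such that
$\E_x|x_t|^2\le C(q^t|x|^2+1)$ under every policy
$\mathcal N(-Kx,\Sigma)$ with $K\in\mathcal K$ and $\Sigma\preceq I$.

Fix $x$ and $t$.  Take a subsequence that attains the limit superior in
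\eqref{eq:stab} and along which $H^{-1}\log N$ converges in $[0,\infty]$.
By Theorem~\ref{thm:phase}(b) or (c), the limiting policy is of the form
just described.  Remark~\ref{rem:chain} gives \eqref{eq:stab}.

\emph{Step 2: an undetected mode rules out stabilization.}
Let $\calV_*$ be the real span of the real and imaginary parts of an
eigenvector whose eigenvalue has modulus $\lambda_*$.  For
$v\in\calV_*$,
$c_0\lambda_*^t|v|\le|A^tv|\le C\lambda_*^t|v|$.  Suppose that, along some
subsequence, the coupled runs from $0$ and $v$ satisfy
\begin{equation}
\Prob\{x_t'-x_t=A^tv\}\to1\qquad
\text{for all }t\text{ and all }v\in\calV_* .
\label{eq:couple}
\end{equation}
Then \eqref{eq:stab} implies $c_0^2|v|^2\le|A^tv|^2\le2C(q^t|v|^2+2)$.
Letting $t\to\infty$ and then $|v|\to\infty$ gives a contradiction.

\emph{Step 3: proof of (a).}
Choose $\kappa\in[0,\kc)$ with $N\le e^{\kappa H}$ along a subsequence.
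Then $\theta_\kappa>\lambda_*$, so $\calV_*$ lies in the subspace $\calV$
of Theorem~\ref{thm:blind}.  If the controllers were stabilizing, then
$x_0,\dots,x_t$ would be tight for each $t$, and $\Prob\{T>t\}\to1$.
Theorem~\ref{thm:blind} would give \eqref{eq:couple}, contradicting
Step~2.

\emph{Step 4: necessity in (c), below the layer.}
Suppose that random shooting is stabilizing and that $Ne^{-\kc H}\to0$
along a subsequence.  Let $x$ and $v\in\calV_*$ range over bounded sets.
We claim that a common pool has the same winner at $x$ and at $x+v$ with
probability tending to one, uniformly.  This is trivial for $N=1$, so let
$N\ge2$.

Put $\phi_i=\nM{\Pi_r(\xi^i-c(x))}$.  Since $\log N=O(H)$, we have
$\max_i|\xi^i|\le H$ with probability tending to one.  Recall that
$\mu_{r+1}$ is bounded and that $\nM{c(v)}\le C\lambda_*^H$ by
\eqref{eq:basic}.  On that event, both $\Delta_x(\xi^i)^{1/2}$ and
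$\Delta_{x+v}(\xi^i)^{1/2}$ are within $C_1\lambda_*^H$ of $\phi_i$, for
all $i$ and some constant $C_1$.  Fix $a>3C_1$.  The argument for
\eqref{eq:smallball} gives
\[
\Prob\{\phi_{(1)}\le a\lambda_*^H\}\le Np(a^2\lambda_*^{2H})
=O(Ne^{-\kc H})\to0 .
\]
Apply Lemma~\ref{lem:iso} in dimension $l=r$, with $k=1$ and
$\delta=3C_1/a$.  It shows that
$\phi_{(2)}-\phi_{(1)}\ge3C_1\lambda_*^H$ except with probability
$C/a+o(1)$.  In that case the two winners agree.  Letting $a\to\infty$
proves the claim.  Together with the tightness of $x_0,\dots,x_t$, the
claim gives \eqref{eq:couple} by induction on $t$.  This contradicts
Step~2.

\emph{Step 5: necessity in (c), inside the layer.}
It remains to rule out stabilization when $N\asymp e^{\kc H}$ along a
subsequence.  Suppose first that $\kc>0$, and pass to a subsequence as in
Theorem~\ref{thm:poisson}.  By Remark~\ref{rem:chain} and
\eqref{eq:stab}, the limiting chain satisfies
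$\E_x|x_t|^2\le C(|x|^2+1)$ for all $t$.  By \eqref{eq:poles}, $A-BK_j$
has a left eigenvector $\ell$, possibly complex, whose eigenvalue has
modulus $\lambda_*>1$.  From \eqref{eq:layer}, \eqref{eq:saturation} and
Jensen's inequality,
\[
|\E_x\ell x_{t+1}|\ge\lambda_*|\E_x\ell x_t|-C\sqrt{\log(2+|x|)} .
\]
Choose $x$ with $(\lambda_*-1)|\ell x|>C\sqrt{\log(2+|x|)}$.  Then
$|\E_x\ell x_t|\to\infty$ as $t\to\infty$, a contradiction.

If $\kc=0$, then $N$ is bounded along the subsequence, so
$\E|u_H(x)|\le C$ for all $x$.  For a left eigenvector $\ell$ of $A$ with
eigenvalue of modulus $\lambda_*$, we get
$|\E_x\ell x_{t+1}|\ge\lambda_*|\E_x\ell x_t|-C$ uniformly along the
subsequence.  This again contradicts \eqref{eq:stab}.
\end{proof}

\begin{remark}[Scope of the lower bound]
\label{rem:scope}
In part (a), the bound $|\bar U^i|\le L\sigma$ only has to hold with
probability tending to one on each fixed time interval, because the two
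runs can be compared up to its first violation.  This admits Gaussian
base plans.  If $N=e^{o(H)}$, the evaluator may reveal the complete
ranking.

Some restriction on the reports is unavoidable.  The exact costs of
$d+1$ affinely independent plans determine $c(x)$, so a controller that
knows $M$ and reads exact costs can solve the problem directly.  The
theorem also does not cover unperturbed candidates, or rollouts under a
stabilizing feedback, the remedy pursued in \cite{Pan26}.
\end{remark}

\subsection{Fixed Horizon and Infinite Time}

Global stability at a fixed horizon requires the noise level to grow with
the state.  Let \emph{scaled random shooting} be random shooting with
noise level $\sigma(x)=\max\{1,\varsigma|x|\}$, where $\varsigma>0$.
This controller observes $|x|$, so it is not covered by
Definition~\ref{def:class}.  It nevertheless has the same threshold.

\begin{theorem}[Mean-square stability at a fixed horizon]
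\label{thm:fixed}
\leavevmode
\begin{enumerate}
\item[(a)] Let $A$ be hyperbolic.  For every sufficiently small
$\varsigma>0$ there are $C_0$ and $H_0$ such that, for all $H\ge H_0$ and
$N\ge C_0N_r^*$, scaled random shooting satisfies
\[
\E_x|x_t|^2\le C(q^t|x|^2+1)\qquad\text{for all }x\text{ and }t,
\]
with some $C<\infty$ and $q<1$.  For general $A$ and fixed $\kappa>h$,
the same holds for $N\ge e^{\kappa H}$.
\item[(b)] Let $H^{-1}\log N\to\kappa<\kc$ with
$\kappa\notin\{\kappa_1,\dots,\kappa_r\}$.  For every $\varsigma>0$ and
all sufficiently large $H$, $\E_x|x_t|^2$ grows exponentially in $t$ from
every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a sequence covered by Theorem~\ref{thm:phase}, with limit
$(K,\Sigma)$.  The input has the law of $\sigma(x)u_H(x/\sigma(x))$, and
$|x/\sigma(x)|\le1/\varsigma$.  The first two moments of $u_H$ converge
uniformly on this ball.  For a Hermitian matrix $P\succeq0$, write
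$|x|_P^2=x^*Px$.  Then, uniformly in $x\in\R^n$,
\begin{equation}
\E_x|x_1|_P^2=|(A-BK)x|_P^2
+\sigma(x)^2\bigl\{\tr(B^\top PB\Sigma)+o(1)\bigr\}+\E|w_0|_P^2 .
\label{eq:drift}
\end{equation}

(a) Let $\mathcal K$ be the compact set from Step~1 of the preceding
proof.  For $K\in\mathcal K$, let $P$ solve $P=I+(A-BK)^\top P(A-BK)$.
Then $\tr(B^\top PB)\le C_1$ uniformly on $\mathcal K$.  Take $\varsigma$
with $(C_1+1)\varsigma^2\le1/2$.  If the claim failed, there would be a
sequence of counterexamples with $H\to\infty$ and $N/N_r^*\to\infty$, or
$N\ge e^{\kappa H}$ in the general case.  Along a subsequence,
Theorem~\ref{thm:phase} applies with some $K\in\mathcal K$.  For large
$H$, \eqref{eq:drift} then gives
$\E_x|x_1|_P^2\le|x|_P^2-\frac12|x|^2+C$ for all $x$.  Iterating this
inequality gives the claimed bound, a contradiction.

(b) Here $\kappa_j<\kappa<\kappa_{j+1}\le\kc$ for a gap index $j$.  By
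\eqref{eq:poles}, $A-BK_j$ has a unit left eigenvector $\ell$ whose
eigenvalue has modulus at least one.  Stabilizability forces
$\ell B\ne0$.  Since $\Sigma_j\succ0$, the number
$a=\ell B\Sigma_jB^\top\ell^*$ is positive.  Use $P=\ell^*\ell$ in
\eqref{eq:drift}, together with
$\sigma(x)^2\ge\frac12(1+\varsigma^2|\ell x|^2)$.  For large $H$,
\[
\E_x|\ell x_1|^2\ge\bigl(1+\tfrac14a\varsigma^2\bigr)|\ell x|^2+\tfrac14a
\qquad\text{for all }x .
\]
Iteration proves the claim.
\end{proof}

\section{Examples}
\label{sec:examples}

All values below are computed in closed form.  In both examples
$B=(1,1)^\top$, $\sigma=1$, and the cost matrices are arbitrary subject
to the standing assumptions.

\subsection{Example 1: Three Regimes}

Let $A=\diag(4,2)$ and $N=\lceil a^H\rceil$.  Then $\kc=\log2$ and
$h=\log8$.  Formula \eqref{eq:Kj} and Theorem~\ref{thm:phase} give the
following limiting policies.
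\begin{center}
\begin{tabular}{lccc}
\toprule
pool growth & gain $K$ & input variance $\Sigma$ & closed-loop poles\\
\midrule
$1<a<2$ & $(15/4,\ 0)$ & $1/16$ & $1/4,\ 2$\\
$2<a\le8$ & $(105/16,\ -21/16)$ & $1/64$ & $1/4,\ 1/2$\\
$a>8$ & $K(b_{\log a})$ & $\Sigma(b_{\log a})$ & stable, cost dependent\\
\bottomrule
\end{tabular}
\end{center}
For $2<a<8$ the limiting loop is stable, although with probability
tending to one every rollout in the pool has exponentially large cost.

\subsection{Example 2: Less Instability, More Samples}

Let $A=\diag(4,\lambda)$.  For $1\le\lambda<4$ the critical exponent is
$\kc=\log(4/\lambda)$.  It increases as the second mode becomes milder,
and it is largest when that mode is an integrator.  For $|\lambda|<1$,
and also for $\lambda=-4$, one has $\kc=0$ and $N_r^*\asymp1$.  By
Theorem~\ref{thm:fixed}(a), scaled random shooting with small $\varsigma$
and one fixed pool size then stabilizes the system at every sufficiently
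long horizon.  Among these systems, $\lambda=-4$ has the largest entropy.

\section{Conclusion}
\label{sec:conclusion}

For unstable linear systems with quadratic costs, the number of
candidates that rank-and-select predictive control needs at long horizons
is governed by the ratios of the unstable eigenvalues.  The pool is spent
first on the fastest modes, and a slower mode affects the leading ranks
only after the faster ones have been resolved to its level.  Within the
class of Definition~\ref{def:class} with subexponential $L$, warm starts,
repeated rounds and adapted proposals do not improve the exponent that
plain random shooting attains.

Three questions are left open.  The first is the exact exponent when the
evaluator reveals exponentially many ranks.  The second is the polynomial
correction to \eqref{eq:headline} caused by Jordan blocks or by
eigenvalues on the unit circle.  The third is whether, for nonlinear
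systems, Lyapunov exponents take the place of the numbers
$\log|\lambda_i|$.

\end{document}
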